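# Can anything beat online gradient descent under bias and variance? Exact asymptotic regret for slowly drifting, smooth, strongly convex losses

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine the minimax dynamic regret, including its leading constant, for smooth strongly convex losses observed through biased, noisy gradients. The result is asymptotic in the horizon $T$. The noise level is fixed, the unconstrained minimizers are feasible, their squared path length has a known budget $T^{-1/2}\ll S\ll T$, and the squared bias has a known budget proportional to $T^{2/3}S^{1/3}$. When the environment can react to the learner, we prove a lower bound for all algorithms, in every dimension and for every condition number. Online gradient descent with a tuned constant step attains it. The resulting formula shows that the costs of bias and variance do not add. We also find the exact constant for isotropic quadratic losses on $\mathbb R^d$ whose drift and bias are fixed in advance. There, an explicit linear filter strictly beats gradient descent with any constant step.**

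## I. Introduction

A learner that tracks a moving minimizer from inexact gradients has to average in order to suppress noise. Averaging makes it slow, and a slow learner is exposed to both drift and bias.

Al-Tawaha and Jin [1] study how much bias and variance online gradient descent (OGD) can tolerate. From a second-order expansion of one update, they conclude that the two errors act independently and can be tuned separately. They also analyze inexact online multiple gradient descent (IOMGD), which takes $K$ steps per round. For interior minimizers, their regret bound is the squared path length plus the accumulated error, which is linear in $T$ when the noise does not decay.

We ask how far that bound can be improved, and whether independence survives in the best possible bound. In the slow-drift regime (2) below, with known budgets and feasible minimizers, our contributions are the following.

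- **A lower bound with the exact constant.** We construct an environment whose minimizer runs away from the learner's decisions, while the bias weakens the signal that would locate it. The bound holds for every randomized learner and arbitrary query points, with probability tending to one.
- **Optimality of IOMGD.** Against such reactive environments, IOMGD with a tuned constant step matches this bound on the whole smooth strongly convex class. Momentum, preconditioning and adaptive steps cannot improve the leading term.
- **A second exact constant, which IOMGD misses.** For unconstrained isotropic quadratics with drift and bias fixed in advance, we determine the minimax regret and show that constant-step IOMGD is strictly suboptimal.

## II. Related Work

Dynamic regret goes back to [2]. Squared path length bounds with several gradient steps are due to [3]. Upper bounds with inexact gradients appear in [1], [4], [5], and with stochastic drift in [6]. That corruptions cost the sum of their squares under strong convexity is shown in [7].

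Without bias, the rate $T^{2/3}S^{1/3}$ is known from forecasting Sobolev sequences [8]. The closest recent result is by Khodadadian [9]. For a scalar Gaussian model with a target sequence fixed in advance, he places the minimax cumulative squared error between $1/4096$ and $2$ times the rate. Sahu, Hogan and Wells [10] show that momentum methods pay a penalty under drift. These results do not identify the leading constant. To our knowledge, it was not known for the smooth strongly convex class even without bias.

Exact values are known for other games: static regret [11], and square-loss prediction of individual sequences against a penalized comparator [12]. Neither game has a biased oracle.

We use several established ideas. Comparing an expansion rate with an information rate comes from control under communication constraints [13], [14]. Huber functions are familiar worst cases in performance estimation [15]. Section IV follows Pinsker's method of matching a linear estimator with a Gaussian prior [16]. It is also related to minimax-robust prediction [17], where spectral water-filling of the kind in our unbiased case appears, and to mixed $H^2/H^\infty$ estimation [18].

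## III. The Joint Price of Bias, Variance and Drift

Fix $d,K\ge1$, $0<\mu\le L$ and $\sigma,D>0$, and put $\kappa=L/\mu$. Let $\mathcal X\subseteq\mathbb R^d$ be closed and convex, and let it contain the ball of radius $D$ about the origin.

In round $t$ the learner plays $x_t\in\mathcal X$. The environment chooses a $\mu$-strongly convex, $L$-smooth loss $f_t$ on $\mathbb R^d$. Its minimizer $\theta_t$ lies in $\mathcal X$, and $\|\theta_1\|\le D$. The learner then makes $K$ sequential queries $z_t^j\in\mathbb R^d$ and observes only
$$\hat g_t^j=\nabla f_t(z_t^j)+b_t^j+\xi_t^j .$$
The bias $b_t^j$ is chosen before the noise $\xi_t^j$. Given everything that precedes it, the noise has mean zero and expected squared norm at most $\sigma^2$. On every run the environment must satisfy
$$\mathcal S_T=\sum_{t=2}^T\|\theta_t-\theta_{t-1}\|^2\le S,\qquad \mathcal B_T=\frac1K\sum_{t,j}\|b_t^j\|^2\le B. \tag{1}$$

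The environment is *reactive*: each choice may depend on private randomness and on the history, including $x_t$. Let $\mathrm{DR}_T=\sum_t[f_t(x_t)-f_t(\theta_t)]$. Define $R_T^{\rm re}$ as the minimax value of $\mathbb E\,\mathrm{DR}_T$ over randomized learners that know all the parameters.

We let $T\to\infty$ with $\beta\ge0$ fixed and
$$\frac ST\to0,\qquad S\sqrt T\to\infty,\qquad B=\beta\mu M,\qquad M=\Big(\frac{\sigma^4T^2S}{\mu K^2}\Big)^{1/3}. \tag{2}$$
This covers $S=T^\gamma$ for every $\gamma\in[0,1)$. The bias is scaled so that its cost is comparable with that of the noise. Put $\varepsilon=(\mu^2KS/(\sigma^2T))^{1/3}$, and define
$$\Psi_\kappa(\beta)=\max\Big\{\psi(u)q^2:\ 0\le u\le\kappa-1,\ q>0,\ (1+u)q\le\sqrt\beta+\sqrt{2/q}\Big\}, \tag{3}$$
where
$$\psi(u)=\frac12+u-\frac{u^2}{2(\kappa-1)}.$$
For $\kappa=1$, read $u=0$ and $\psi(0)=1/2$. The constraint bounds $q$, so a maximizer $(u_*,q_*)$ exists. All proofs are in the Appendix.

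**Lemma 3.1 (Lower bound).** *Assume (2) and let $c<\Psi_\kappa(\beta)$. For all large $T$ there is a reactive environment satisfying (1), with isotropic Gaussian noise, such that $\mathbb P(\mathrm{DR}_T\ge cM)\to1$ uniformly over all learners.*

IOMGD [1, Algorithm 1], started at $x_1=0$, sets $z_t^1=x_t$ and
$$z_t^{j+1}=(1-h)z_t^j+hP_{\mathcal X}(z_t^j-\eta\hat g_t^j),\qquad x_{t+1}=z_t^{K+1}.$$

**Lemma 3.2 (Upper bound).** *Assume (2). With $h=1$ and $\eta=\sqrt{2q_*}\,\varepsilon/(\mu K)$, IOMGD has $\mathbb E\,\mathrm{DR}_T\le(\Psi_\kappa(\beta)+o(1))M$, uniformly over reactive environments satisfying (1).*

Together the two lemmas give the main result.

**Theorem 3.3.** *Under (2), $R^{\rm re}_T/M\to\Psi_\kappa(\beta)$, and IOMGD attains this limit.*

**Reading the formula:** The variable $q$ is the normalized tracking error, and $1+u$ is the ratio of the gradient norm to its smallest possible value at that error. A steeper loss charges the learner more but also sends a stronger signal. The constraint says that the signal $(1+u)q$, less the part $\sqrt\beta$ cancelled by bias, must be too weak to keep up with the drift.

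**Bias and variance do not add:** Keep the budgets fixed. Without bias the cost is $\Psi_\kappa(0)M$. Without noise it is $\beta M/2$, up to $o(M)$ (Appendix B). For $\kappa=\beta=1$ these sum to about $1.29M$, whereas the joint cost is $2M$. Solving $q=\sqrt\beta+\sqrt{2/q}$ gives
$$\Psi_1(\beta)-\Psi_1(0)-\frac\beta2\sim\begin{cases}\frac{2^{4/3}}3\sqrt\beta,&\beta\to0,\\[2pt] \sqrt2\,\beta^{1/4},&\beta\to\infty.\end{cases}$$
Thus almost all the damage from a small bias comes through its interaction with noise and drift. The one-step separation in [1, Lemma 3.1] does not extend to minimax regret.

**Dimension, curvature and inner steps:** The limit does not depend on $d$. It depends on $K$ only through $\sigma^2/K$, so adaptive inner queries are worth no more than averaging. Without bias, the constant varies by less than $20\%$ over all fixed condition numbers.

**The bounds of [1]:** In this regime, the linear bound of [1, Corollary 4.2] improves to $\Psi_\kappa(\beta)M$ and no further. The square root on the accumulated error in [1, Corollary 4.1] cannot hold as stated. The losses $\frac12\|x\mp b\|^2$ with constant biases $\pm b$ give identical feedback. One of them therefore forces regret $\|b\|^2T/2$, although the path length is zero and the accumulated error is $O(T)$.

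## IV. Case Study: Quadratic Losses Fixed in Advance

We now ask whether the environment needs to react. Let $\mathcal X=\mathbb R^d$, $f_t(x)=\frac\mu2\|x-\theta_t\|^2$ and $b_t^j=b_t$. The sequences $(\theta_t)$ and $(b_t)$ are deterministic, satisfy (1), and have $\|\theta_1\|\le D$. Call the resulting minimax regret $R_T^{\rm ob}$, for *oblivious*.

For $A>1$, define
$$N(\omega)=1+\ell(1+\omega^2),\qquad W(\omega)=\min\{\omega^2(A-1+A\omega^2),\,N(\omega)\},$$
where $\ell>0$ is the unique number for which
$$\int_{\mathbb R}\frac{\log W}{1+\omega^2}\,d\omega=0. \tag{4}$$
Set
$$V(A)=\frac1{2\pi}\int_{\mathbb R}\frac{W-1-\log W}{(1+\omega^2)^2}\,d\omega,\qquad C(A)=3\Big(\frac{AV(A)^2}4\Big)^{1/3}.$$

Let $J$ be the outer function on $\operatorname{Re}p>0$ with $|J(i\omega)|^2=W/\omega^2$ and $J(1)>0$. Our filter has transfer function
$$k_A(p)=\frac{1-pJ(p)}{1-p^2}.$$
Call a transfer function $k$ *admissible* if both $k$ and $r=(1-k)/p$ lie in the Hardy space $H^2$. Write $r_A=(1-k_A)/p$. We abbreviate $\frac1{2\pi}\int_{\mathbb R}F\,d\omega$ by $\langle F\rangle$, with transfer functions evaluated at $p=i\omega$.

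**Lemma 4.1.** *Let $\varphi=\omega^2(N/W-1)/(A(1+\omega^2))$, which is nonnegative, bounded and compactly supported.*

1. *The filter $k_A$ is admissible and $\langle|k_A|^2\rangle=V(A)$. Moreover $|k_A|^2+|r_A|^2\le A$, with equality where $\varphi>0$.*
2. *Every admissible $k$ satisfies*
$$\mathcal R(k):=\big\langle\varphi\,|r\bar r_A+k\bar k_A|^2+|k|^2\big\rangle\ge A^2\langle\varphi\rangle+V(A).$$
3. *We have $V(A)<1/(2\sqrt{A-1})$. As $A\downarrow1$, $V(A)\to\infty$. As $A\to\infty$, $\ell\to0$ and $\sqrt A\,V(A)\to4/(3\pi)$.*

Part 1 gives an algorithm: apply $k_A$, on a time scale of order $1/\varepsilon$, to the round averages of $z_t^j-\hat g_t^j/\mu$. Part 2 gives a least favorable prior, in which drift and bias are filtered versions of one Gaussian process with spectral density $\varphi$.

**Theorem 4.2.** *Under (2),*
$$\frac{R_T^{\rm ob}}M\to\Gamma(\beta):=\frac12\inf_{A>1}\{A\beta+C(A)\}.$$
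*In particular, $\Gamma(0)=(3/(2\pi^2))^{1/3}$.*

**Corollary 4.3.** *In the setting of Theorem 4.2, IOMGD with any constant parameters satisfying $0<h\eta\mu\le1$, possibly depending on $T$, has worst-case regret at least $(\Omega(\beta)-o(1))M$, where*
$$\Omega(\beta)=\min_{\lambda>0}\Big\{\tfrac12(\sqrt\beta+1/\lambda)^2+\lambda/4\Big\}.$$
*For every $\beta\ge0$, we have $\Gamma(\beta)<\Omega(\beta)<\Psi_1(\beta)$.*

On the same quadratic losses, then, constant-step gradient descent is asymptotically optimal against a reactive environment and suboptimal against an oblivious one.

## V. Numerical Values

The table evaluates the formulas above. No simulation is involved.

| Regret divided by $M$ | $\beta=0$ | $\beta=1$ |
|---|---|---|
| Oblivious quadratics, minimax ($\Gamma$) | $(3/(2\pi^2))^{1/3}\approx0.534$ | $<\Omega(1)$ |
| Oblivious quadratics, IOMGD lower bound ($\Omega$) | $3\cdot2^{-7/3}\approx0.595$ | $\approx1.603$ |
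| Reactive, minimax, $\kappa=1$ | $2^{-1/3}\approx0.794$ | $2$ |
| Reactive, minimax, $\lim_{\kappa\to\infty}\Psi_\kappa$ | $3\cdot2^{-5/3}\approx0.945$ | $\approx2.110$ |

In the squared-error units of [9], and with a bounded unknown initial target, the first entry gives the constant $(12/\pi^2)^{1/3}\approx1.067$ for online estimators.

## VI. Conclusion

Under slow drift and with known budgets, no algorithm improves on the leading term of tuned OGD against a reactive environment. That leading term couples bias with variance. Against oblivious quadratics, a better algorithm exists and its constant is exact.

We have not determined the oblivious constant for general losses on $\mathbb R^d$. Our results place it between $\Gamma(\beta)$ and $\Psi_\kappa(\beta)$. We also leave open whether the constants can be attained without knowing $S$ and $B$.

## VII. Appendix

Multiply decisions by $\mu\sqrt K/\sigma$ and losses by $\mu K/\sigma^2$, and rescale $D$ accordingly. Then
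$$\mu=1,\quad L=\kappa,\quad\sigma^2=K,\quad S=T\varepsilon^3,\quad B=\beta T\varepsilon,\quad M=T\varepsilon .$$
Condition (2) becomes $\varepsilon\to0$ and $T\varepsilon^2\to\infty$.

### A. Proof of Lemma 3.1

Take $u=u_*$ and $q$ slightly below $q_*$, so that $\psi(u)q^2>c$ and the constraint in (3) is strict. Put
$$\chi=(1+u-\sqrt\beta/q)_+,\qquad \delta=1-\chi/(1+u).$$
Strictness gives $\chi^2q^2/2<1/q$. Fix numbers $a'$ and $a$ with $\chi^2q^2/2<a'<a<1/q$.

**The environment.** Form $\lfloor T/n\rfloor$ blocks of length $n=\lceil\varepsilon^{-5/4}\rceil=o(T)$, and let $Q=n\varepsilon q^2$. Write $e_t=x_t-\theta_t$. Let $s_t\in[0,1]$ be the largest number that keeps the running sum of $\|s_te_t\|^2$ in the current block at most $Q$.

* The loss is $f_t(z)=\frac12\|z-\theta_t\|^2+H_t(\|z-\theta_t\|)$, where $H_t(0)=0$ and $H_t'(y)=\min\{(\kappa-1)y,\,u\|e_t\|\}$. Denote the gradient of the second term by $w_t(z)$.
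* The bias at a query $z$ is $-s_t\delta\,(e_t+w_t(z))$. The noise is independent $\mathcal N(0,(K/d)I)$.
* The minimizer follows $\theta_0=0$ and $\theta_t=(1-1/n)\theta_{t-1}+v_t$. In the first round of a block, $v_t$ is a fresh uniform point of the ball of radius $\varepsilon^2$. In its other rounds, $v_t=-a\varepsilon s_{t-1}e_{t-1}$.

In leftover rounds, set $s_t=0$ and $v_t=0$. The Huber term is convex and $(\kappa-1)$-smooth, so the loss belongs to the class. Also,
$$f_t(x_t)-f_t(\theta_t)=\psi(u)\|e_t\|^2,\qquad \|w_t(z)\|\le u\|e_t\|\ \text{ for all }z. \tag{5}$$

**The budgets hold on every run.** Since $\delta(1+u)\le\sqrt\beta/q$, we have $\mathcal B_T\le(\beta/q^2)(T/n)Q=B$.

In one block, $\sum\|v_t\|^2\le\varepsilon^4+a^2\varepsilon^2Q=(a^2q^2+o(1))n\varepsilon^3$. Expanding $v_t=(\theta_t-\theta_{t-1})+\theta_{t-1}/n$ gives
$$\|v_t\|^2\ge(1-1/n)\|\theta_t-\theta_{t-1}\|^2+(\|\theta_t\|^2-\|\theta_{t-1}\|^2)/n .$$
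Summing and using $aq<1$ gives $\mathcal S_T\le S$ for large $T$.

By Cauchy–Schwarz, $\sum\|v_t\|\le n\varepsilon^{3/2}$ in each block. Since $(1-1/n)^n\le1/e$, it follows that $\|\theta_t\|\le3n\varepsilon^{3/2}\to0$. So the minimizers lie in the ball of radius $D$ for large $T$.

**The learner rarely wins a block.** Fix a block, and condition on the learner's random seed and on everything before the block. Let $U$ be the block's uniform point, and let $E$ be the event that $\sum\|e_t\|^2\le Q$ over the block. We show that $\mathbb P(E)=o(1)$ uniformly.

Setting $s_t\equiv1$ does not change the process before this sum exceeds $Q$, so it does not change $E$. Make that replacement. The learner's observations are equivalent to
$$Y_t^j=\hat g_t^j-(z_t^j-x_t)=m_t^j+\xi_t^j,\qquad m_t^j=(1-\delta)(e_t+w_t(z_t^j)).$$
By (5), $\|m_t^j\|\le\chi\|e_t\|$ wherever the learner queries.

Decisions and queries are functions of the earlier $Y$'s. The minimizers and the $m_t^j$ are functions of $U$ and the earlier $Y$'s. Keep these functions, and let $\mathbb P_0$ be the law under which the $Y_t^j$ are i.i.d. $\mathcal N(0,(K/d)I)$ and independent of $U$.

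Within the block, $\theta_{t+1}=\rho\theta_t-a\varepsilon x_t$ with $\rho=1+a\varepsilon-1/n$. The last error is therefore $-\rho^{n-1}U$ plus a function of $Y$. On $E$, the point $U$ lies in a ball of radius $\sqrt Q\rho^{1-n}$ determined by $Y$. Since $n\varepsilon\gg\log(1/\varepsilon)$,
$$\mathbb P_0(E)\le(\sqrt Q\,\varepsilon^{-2}\rho^{1-n})^d=e^{-dn\varepsilon(a-o(1))}.$$

The log-likelihood ratio is
$$\Lambda=\log\frac{d\mathbb P}{d\mathbb P_0}=\frac dK\sum_{t,j} m_t^j\cdot\xi_t^j+\frac d{2K}\sum_{t,j}\|m_t^j\|^2 .$$
On $E$, the second term is at most $dn\varepsilon\chi^2q^2/2$. Stop the first term just before the round in which $\sum\|e_t\|^2$ exceeds $Q$. The stopped sum is a $\mathbb P$-martingale with variance at most $d\chi^2Q$, and on $E$ it equals the first term. Chebyshev's inequality gives $\mathbb P(E,\ \Lambda>a'dn\varepsilon)=O(1/(n\varepsilon))$. Hence
$$\mathbb P(E)\le O(1/(n\varepsilon))+e^{a'dn\varepsilon}\,\mathbb P_0(E)=o(1).$$

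By Markov's inequality, with probability $1-o(1)$ the event $E$ occurs in only an $o(1)$ fraction of the blocks. By (5), every other block costs at least $\psi(u)Q$. The total is at least $(1-o(1))\psi(u)q^2T\varepsilon$. ∎

### B. Proof of Lemma 3.2

Let $\eta=\lambda\varepsilon/K$ with $\lambda>0$ fixed. For a quantity indexed by the queries, write $[X]=(KT\varepsilon)^{-1}\sum_{t,j}\mathbb EX_t^j$. Here let $e=z_t^j-\theta_t$ and $g=\nabla f_t(z_t^j)$. All second moments are finite by induction. Define $q\ge0$ and $u\in[0,\kappa-1]$ by
$$q^2=[\|e\|^2],\qquad(1+u)q^2=[g\cdot e].$$

**The loss at the queries.** The function $f_t-\frac12\|\cdot-\theta_t\|^2$ is convex, $(\kappa-1)$-smooth and minimized at $\theta_t$. For $\kappa>1$, the standard inequality for smooth convex functions gives, with $w=g-e$,
$$f_t(z_t^j)-f_t(\theta_t)\le\tfrac12\|e\|^2+w\cdot e-\frac{\|w\|^2}{2(\kappa-1)}.$$
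Cauchy–Schwarz gives $[\|w\|^2]\ge u^2q^2$. Thus $[f_t(z_t^j)-f_t(\theta_t)]\le\psi(u)q^2$, which also holds for $\kappa=1$.

**From queries to decisions.** Since $\|z_t^j-x_t\|\le\eta\sum_i\|\hat g_t^i\|$,
$$[\|z_t^j-x_t\|^2]\le\lambda^2\varepsilon^2\big([\|g+b\|^2]+K/\varepsilon\big)=O(\varepsilon)(1+q^2).$$
The function $\sqrt{f_t-f_t(\theta_t)}$ is $\sqrt{\kappa/2}$-Lipschitz. Minkowski's inequality now yields
$$[\|x_t-\theta_t\|^2]^{1/2}\le q+o(1)(1+q),\qquad\frac{\mathbb E\,\mathrm{DR}_T}{T\varepsilon}\le\psi(u)q^2+o(1)(1+q^2). \tag{6}$$

**The distance recursion.** Projection is nonexpansive, so
$$\mathbb E\|z_t^{j+1}-\theta_t\|^2\le\mathbb E\|e\|^2-2\eta\,\mathbb E\,(g+b)\cdot e+\eta^2(\mathbb E\|g+b\|^2+K).$$
Between rounds,
$$\|x_{t+1}-\theta_{t+1}\|^2\le\|x_{t+1}-\theta_t\|^2+2\|x_{t+1}-\theta_{t+1}\|\,\|\theta_{t+1}-\theta_t\|.$$
Sum these inequalities, divide by $2\lambda T\varepsilon^2$, and apply Cauchy–Schwarz with (1) and (6). The initial term $D^2/(2\lambda T\varepsilon^2)$ vanishes, leaving
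$$(1+u)q^2\le(\sqrt\beta+1/\lambda)q+\lambda/2+o(1)(1+q^2). \tag{7}$$
All error terms are uniform over environments, so $q$ is uniformly bounded. By compactness, it suffices to show that (7) without its error term implies $\psi(u)q^2\le\Psi_\kappa(\beta)$ when $\lambda=\sqrt{2q_*}$.

**The saddle point.** Use the coordinates $x=q^2$ and $y=(1+u)q^2$. On the cone $x\le y\le\kappa x$, the objective is
$$F(x,y)=y-\frac x2-\frac{(y-x)^2}{2(\kappa-1)x},$$
with the last term omitted for $\kappa=1$. It is concave and homogeneous of degree one. The constraints (3) and (7) read $y\le G(x)$ and $y\le G_\lambda(x)$, where
$$G(x)=\sqrt{\beta x}+\sqrt2\,x^{1/4},\qquad G_\lambda(x)=(\sqrt\beta+1/\lambda)\sqrt x+\lambda/2 .$$
The function $G_\lambda$ is concave. Our choice of $\lambda$ gives $G_\lambda(x)-G(x)=O((x-q_*^2)^2)$ near $q_*^2$.

Suppose that some point has $y\le G_\lambda(x)$ and $F>\Psi_\kappa(\beta)$. Shrinking it slightly toward the origin makes the first inequality strict and preserves the second. Move a fraction $\tau$ of the way from the maximizer of (3) to this point. By concavity, the new point has $F>\Psi_\kappa(\beta)$ and $y-G_\lambda(x)\le-c'\tau$ for some $c'>0$. Then $y-G(x)\le-c'\tau+O(\tau^2)<0$ for small $\tau$, contradicting (3). ∎

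Without noise, the term $\lambda/2$ is absent from (7). Since $\psi(u)\le(1+u)^2/2$, taking $\lambda$ large gives the constant $\beta/2$ quoted in Section III. The two-loss example in that section, with $\|b\|^2=B/T$, matches it.

### C. Proof of Lemma 4.1

We use the following facts about the right half-plane [19, Ch. II]. Functions in $H^2$ are the Laplace transforms of kernels in $L^2(0,\infty)$. A product of two $H^2$ functions lies in $H^1$. An $H^1$ function integrates to zero along the imaginary axis.

The integral in (4) is continuous and strictly increasing in $\ell$. It is negative at $\ell=0$ and tends to $2\pi\log(\sqrt{A-1}+\sqrt A)>0$. So $\ell$ exists, is unique, and is continuous in $A$.

The ratio $W/\omega^2$ is bounded above and away from zero, so $J$ and $1/J$ are bounded. Poisson's formula and (4) give $J(1)=1$. Put $\Phi(p)=pJ(p)$, so that $|\Phi(i\omega)|^2=W$.

**Part 1.** Both $k_A$ and $r_A=(J-p)/(1-p^2)$ have removable singularities at $p=1$ and are $O(1/(1+|p|))$. So $k_A$ is admissible. Its kernel is real because $W$ is even. On the axis,
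$$|k_A|^2+|r_A|^2=\frac{|1-\Phi|^2+|\Phi+\omega^2|^2/\omega^2}{(1+\omega^2)^2}=\frac{1+W/\omega^2}{1+\omega^2}\le A,$$
with equality where $W<N$. Next,
$$|1-\Phi|^2=W-1-\log W-2\operatorname{Re}(\Phi-1-\log\Phi).$$
The function $\Phi-1-\log\Phi$ vanishes to second order at $p=1$. Its quotient by $(1-p^2)^2$ therefore lies in $H^1$ and integrates to zero. This gives $\langle|k_A|^2\rangle=V(A)$.

**Part 2.** Write $k=k_A+\tilde k$, so that $r=r_A-\tilde k/(i\omega)$. We have $(1-k_A)/\omega^2-k_A=\Phi/\omega^2$. Hence, where $\varphi>0$,
$$r\bar r_A+k\bar k_A=A-\tilde k\bar\Phi/\omega^2 .$$
Expand $\mathcal R(k)$ and discard the nonnegative terms that are quadratic in $\tilde k$:
$$\mathcal R(k)\ge A^2\langle\varphi\rangle+V(A)+2\operatorname{Re}\big\langle\tilde k\,(\bar k_A-A\varphi\bar\Phi/\omega^2)\big\rangle .$$
By the definition of $\varphi$, the last integrand equals $\tilde k\,(1-N/\Phi)/(1+\omega^2)$. This is the boundary value of
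$$\frac{(1+p)\tilde k}{p}\cdot\frac{p-(1+\ell(1-p^2))/J}{(1-p^2)(1+p)} .$$
The first factor is in $H^2$ by admissibility. The second has a removable singularity at $1$ and is $O(1/(1+|p|))$, so it is also in $H^2$. The last term therefore vanishes.

**Part 3.** The admissible filter $k=1/(1+\sqrt{A-1}\,p)$ has $\langle|k|^2\rangle=1/(2\sqrt{A-1})$, and $|k|^2+|r|^2<A$ for $\omega\ne0$. Cauchy–Schwarz gives $\mathcal R(k)<A^2\langle\varphi\rangle+1/(2\sqrt{A-1})$. Part 2 then gives the strict bound on $V$.

As $A\downarrow1$ we have $\ell\to\infty$, because at $A=1$ the integral in (4) is negative for every finite $\ell$. So $W\to\omega^4$, and Fatou's lemma gives $V(A)\to\infty$.

For large $A$, rewrite (4) as
$$2\pi\operatorname{arsinh}\sqrt\ell=\int_{W<N}\frac{\log(N/W)}{1+\omega^2}\,d\omega .$$
The right side is $O(A^{-1/2})$ uniformly for $\ell\le1$. Monotonicity of the integral in (4) first gives $\ell\le1$, and then $\ell=O(1/A)$.

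The region $W=N$ contributes at most $\int\min(\ell^2,\ell/\omega^2)\,d\omega=O(A^{-3/2})$ to $V$. On the remaining region, substitute $\omega=y/\sqrt A$. Dominated convergence gives
$$\sqrt A\,V(A)\to\frac1\pi\int_0^1(y^2-1-2\log y)\,dy=\frac4{3\pi}.\qquad∎$$

### D. Proof of Theorem 4.2

After changing the signs of bias and noise, the round average of $z_t^j-\hat g_t^j$ is
$$y_t=\theta_t+b_t+\xi_t,$$
where the $\xi_t$ are martingale differences with $\mathbb E\|\xi_t\|^2\le1$. Note that $C(A)=\min_{\alpha>0}\{A/\alpha^2+\alpha V(A)\}$.

**Upper bound.** Fix $A$ and $\alpha$, and let $\Delta=\alpha\varepsilon$. Place round $t$ at time $(t-1)\Delta$, interpolate all sequences linearly, and set them to zero at negative times. Identify transfer functions with their kernels, and let $x=k_A*y$. Play $x_1=x_2=0$. For $t\ge2$, let $x_{t+1}$ be the average of $x$ over $[(t-2)\Delta,(t-1)\Delta]$, which uses only $y_1,\dots,y_t$. We have
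$$x-\theta=(k_A*b-r_A*\theta')-\theta_1r_A+k_A*\xi .$$

* By Plancherel and Lemma 4.1(1), the first term has squared $L^2$ norm at most $A(\Delta B+S/\Delta)$.
* The second has squared $L^2$ norm $O(1)$, which is $o(\Delta T\varepsilon)$.
* The third has mean zero. Its variance at each time is at most $\Delta V(A)$, by Cauchy–Schwarz against the interpolation weights.

Averaging over the intervals and applying Jensen's inequality bounds the error of $x_{t+1}$ relative to $(\theta_{t-1}+\theta_t)/2$. These points differ from $\theta_{t+1}$ by $O(\sqrt S)=o(\sqrt{T\varepsilon})$ in $\ell^2$. The first two rounds cost $O(1+S)$. Therefore
$$2\,\mathbb E\,\mathrm{DR}_T\le T\varepsilon\big(A\beta+A/\alpha^2+\alpha V(A)+o(1)\big).$$
Optimizing $\alpha$ gives, for all $A>1$ and $\beta\ge0$,
$$\limsup 2R_T^{\rm ob}/M\le A\beta+C(A). \tag{8}$$

**The prior.** Work in one coordinate, with independent Gaussian noise of variance $K$ per query. The values $z_t^j-\hat g_t^j$ do not depend on the query points, and their averages $y_t$ are sufficient.

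Let $\zeta$ be a centered stationary Gaussian process with spectral density $\varphi$ relative to $d\omega/2\pi$. Obtain processes $\vartheta'$ and $b$ by filtering $\zeta$ with the frequency responses $\bar r_A$ and $-\bar k_A$. Their variances are
$$P_1=\langle\varphi|r_A|^2\rangle>0,\qquad P_2=\langle\varphi|k_A|^2\rangle,\qquad P_1+P_2=A\langle\varphi\rangle .$$
Put $\alpha=P_1^{-1/3}$, $\Delta=\alpha\varepsilon$ and $\beta_A=\alpha P_2$.

Let $\vartheta(s)=\int_0^s\vartheta'$ and $I_t=[(t-1)\Delta,t\Delta]$. Fix $\tau\in(0,1)$, and let $Z$ be an independent centered Gaussian of variance $\sqrt\varepsilon$. Set
$$\theta_t=Z+\frac\tau{\sqrt\Delta}\int_{I_t}\vartheta,\qquad b_t=\frac\tau{\sqrt\Delta}\int_{I_t}b .$$
Cauchy–Schwarz gives $\mathcal S_T\le\tau^2\Delta^2\int_0^{T\Delta}\vartheta'^2$ and $\mathcal B_T\le\tau^2\int_0^{T\Delta}b^2$. Stationary Gaussian processes with spectral densities are ergodic, and $T\Delta\to\infty$. So the event $\mathcal G$ that $|\theta_1|\le D$ and (1) holds with $\beta=\beta_A$ has probability tending to one.

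**Its Bayes risk.** Consider an estimator $\sum_{i\le t}c_iy_i$ with $\sum c_i=1$. It corresponds to a compactly supported step kernel $k$ of integral one, which is admissible. Its mean squared error for $Z+\tau\sqrt\Delta\,\vartheta(t\Delta)$ is
$$\Delta\big\langle\tau^2\varphi|r\bar r_A+k\bar k_A|^2+|k|^2\big\rangle\ge\tau^2\Delta\big(A(P_1+P_2)+V(A)\big)\ge\tau^2\varepsilon\big(A\beta_A+C(A)\big), \tag{9}$$
by Lemma 4.1(2). This target differs from $\theta_{t+1}$ by $O(\varepsilon^{3/2})$ in $L^2$.

The posterior mean of $\theta_{t+1}$ is also linear, but its weights need not sum to one. Let $E_t$ be its mean squared error. That error contains the independent term $(1-\sum c_i)Z$, so $|1-\sum c_i|\le\varepsilon^{-1/4}\sqrt{E_t}$.

Let $\bar y$ be the average of the first $\lceil1/\varepsilon\rceil$ observations. Then $\mathbb E(\bar y-Z)^2=O(\varepsilon)$. For $t\ge1/\varepsilon$, adding $(1-\sum c_i)\bar y$ produces weights that sum to one, with root mean squared error at most $(1+O(\varepsilon^{1/4}))\sqrt{E_t}$. So (9) gives, uniformly for these $t$,
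$$E_t\ge(\tau^2-o(1))\,\varepsilon\,(A\beta_A+C(A)).$$

It remains to restrict to $\mathcal G$. The posterior of $\theta_{t+1}$ is Gaussian with variance $E_t$, and its mean also minimizes expected truncated squared error. For any learner, any $H>0$ and a standard normal $X$,
$$\mathbb E\big[(x_{t+1}-\theta_{t+1})^2\mathbf 1_{\mathcal G}\big]\ge E_t\big(\mathbb E\min(X^2,H)-H\,\mathbb P(\mathcal G^c)\big).$$
The event $\mathcal G$ depends only on the two sequences, so the sum of the left sides is at most twice the worst-case regret. Let $T\to\infty$, then $H\to\infty$ and $\tau\uparrow1$. At $\beta=\beta_A$ we obtain
$$\liminf2R_T^{\rm ob}/M\ge A\beta_A+C(A). \tag{10}$$

**Every $\beta>0$ occurs.** The function $\log|J|$ is continuous in $A$ in the supremum norm. Harmonic conjugation is bounded on $L^2(d\omega/(1+\omega^2))$, so $J$ is continuous in measure. Bounded convergence shows that $P_1$, $P_2$ and $\beta_A$ are continuous in $A$.

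Comparing (10) with (8) at the parameter value $2$ gives $A\beta_A+C(A)\le2\beta_A+C(2)$. Hence $\beta_A\to0$ as $A\to\infty$. As $A\downarrow1$ we have $C(A)\to\infty$, so $\beta_A\to\infty$. Every $\beta>0$ thus equals some $\beta_A$, and (8) and (10) prove the theorem for it.

**The case $\beta=0$.** Delete $b$ from the prior. In $\mathcal R(k)$, the deleted component of the error has variance at most $\nu\langle|k|^2\rangle$, where
$$\nu=\sup\varphi|k_A|^2\le\frac{1+\ell}{A-1}.$$
The risk without bias is at least $\langle|k|^2\rangle$. By Minkowski's inequality it is therefore at least $\mathcal R(k)/(1+\sqrt\nu)^2$. The preceding argument gives $\liminf2R_T^{\rm ob}/M\ge C(A)/(1+\sqrt\nu)^2$.

By Lemma 4.1(3), $\nu\to0$ and $C(A)\to(12/\pi^2)^{1/3}$ as $A\to\infty$. Together with (8), this identifies both the limit and $\inf_A C(A)$. ∎

### E. Proof of Corollary 4.3

On these losses IOMGD reads $x_{t+1}=(1-\gamma)x_t+\gamma\tilde y_t$, where $\gamma=1-(1-h\eta)^K$ and $\tilde y_t$ is a convex combination of the round's observations. With independent noise of variance $K$ per query, $\tilde y_t$ has variance at least one.

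In one coordinate and with the signs of Appendix D, take $\theta_t=(t-1)\varepsilon^{3/2}$ and $b_t=-\sqrt{\beta\varepsilon}$. Write $\gamma=\lambda\varepsilon$. Summing the geometric series for the mean and the variance gives
$$\mathbb E(x_t-\theta_t)^2\ge\varepsilon\big(1-(1-\gamma)^{t-1}\big)^2\big((\sqrt\beta+1/\lambda)^2+\lambda/2\big).$$
Choose $\lambda_0>0$ with $1/(2\lambda_0^2)\ge\Omega(\beta)$. If $\lambda\ge\lambda_0$, the transient factor tends to one in all but $o(T)$ rounds. If $\lambda<\lambda_0$, the lag due to drift, $\varepsilon^{3/2}\sum_{i=0}^{t-2}(1-\gamma)^i$, is at least its value at $\lambda_0$. In both cases the regret is at least $(\Omega(\beta)-o(1))M$.

For $\beta>0$, let $\lambda$ attain $\Omega(\beta)$, and put $A=1+1/(\lambda\sqrt\beta)$ and $\alpha=\lambda\sqrt{A-1}$. By Lemma 4.1(3),
$$2\Omega(\beta)=A\beta+\frac A{\alpha^2}+\frac\alpha{2\sqrt{A-1}}>A\beta+C(A)\ge2\Gamma(\beta).$$
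For $\beta=0$, we have $\Omega(0)/\Gamma(0)=(3\pi/8)^{2/3}>1$.

Finally, take $\kappa=1$, $\lambda=\sqrt{2q_*}$ and $m=\sqrt\beta+1/\lambda$. Then $q_*^2=mq_*+\lambda/2$, so $q_*>m$. It follows that $\Psi_1(\beta)=q_*^2/2>m^2/2+\lambda/4\ge\Omega(\beta)$. ∎
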